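# The Minimax Weak Regret of Dueling Bandits with Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recommendation from noisy pairwise comparisons when each of $N$ items has $d$ features and the user's utility is linear in them. The set of items is arbitrary, and only real items may be shown. No link function is assumed: the better item in a duel simply wins with probability at least $p>1/2$. We prove that the minimax utility-based weak regret over $T$ duels is
$$\Theta\!\left(\frac{d\,\log\min\{N,T\}}{(2p-1)^2}\right)$$
whenever $d\ge7$, $p\le 3/4$, and $N$ and $T$ exceed a fixed power of $d/(2p-1)$. The upper bound needs none of these restrictions. Bounds that are independent of $N$ and follow from earlier work are quadratic in $d$. Our algorithm, *Shortlisted Winner Stays* (SWS), learns a one-dimensional score with respect to which utility is $O(d)$-Lipschitz. It then lets a champion play challengers drawn from ever finer grids of scores. We also show that the minimax strong regret is $d\log^2T/(2p-1)^2$, up to a factor of $\log^2(d\log T)$. On large catalogs, weak regret is therefore smaller than strong regret by at least a factor of order $\log T$.

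## 1 Introduction

We consider a recommender that repeatedly shows a user two items and observes which one she picks. This is the dueling bandit problem (Yue & Joachims, 2009). The items are called arms, and each comparison is a duel. *Weak regret* charges the recommender for the shortfall of the better of the two arms shown. *Strong regret* charges it for both.

Chen & Frazier (2017) discovered that weak regret can stay bounded forever. Their algorithm, Winner Stays, has weak regret $O(N\log N)$ on $N$ totally ordered arms. It needs only that the better arm wins each duel with probability at least $p>1/2$.

Real catalogs are too large for a bound linear in $N$, but their items have features. In the experiments of Chen & Frazier (2017), restaurants are vectors in $\mathbb R^{20}$ and utilities are linear. Winner Stays does not use these vectors. A companion paper (Chen & Frazier, 2016) does use them, and performs better empirically, but its regret bound is $O(N^{2d+2})$. This leaves open how much features can reduce weak regret.

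The difficulty is that the catalog dictates which comparisons are available. Even in constant dimension, there are catalogs in which any arm can be moved to the top without changing the order of the others. Moreover, the outcome of a duel need not reveal anything about the size of a utility difference.

Our contribution is to answer the question up to a constant factor. Write $\gamma=2p-1$ and scale utilities to have range one.

- **Weak regret.** On every catalog, the algorithm SWS-W has expected weak regret $O(d\log\min\{N,T\}/\gamma^2)$ (Theorem 1). This is bounded in $T$ for fixed $N$, and bounded in $N$ for fixed $T$. No algorithm does better in the worst case (Theorem 3). In particular, no bound can be free of both $N$ and $T$.
- **Strong regret.** The algorithm SWS-S has expected strong regret $O(d\log^2T\,\log^2(d\log T)/\gamma^2)$ (Theorem 2), and $\Omega(d\log^2T/\gamma^2)$ is necessary (Theorem 4).

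Neither algorithm needs the horizon. If $p$ is unknown, both upper bounds grow by a factor of $\log\log(16/\gamma)$.

The weak regret bound rests on two ideas. The first is that we do not need a score that ranks arms correctly. It is enough that arms with close scores have close utilities, with Lipschitz constant $O(d)$. A grid of $O(d/\Delta)$ scores then contains a $\Delta$-optimal arm. This shortlist is long, but a champion that is already $O(\Delta)$-optimal can play all of it for weak regret $O(d/\gamma^2)$. Every halving of the champion's shortfall thus has the same price.

The second idea is a way to learn such a score when a constant fraction of comparisons are wrong. It uses soft cuts and periodic resets, and it costs only a constant factor more than the standard volume bound for noiseless cutting planes.

Section 2 discusses earlier work and Section 3 states the model. Section 4 presents and analyzes the algorithms. Section 5 proves the lower bounds. All lemmas are proved in the supplement.

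## 2 Related Work

Weak regret was introduced by Yue et al. (2012). After Winner Stays, it was studied by Peköz et al. (2022), Saad et al. (2024), and Wang & Ding (2026). These papers treat arms without features, so their worst-case bounds grow at least linearly in $N$. Our model is the linear case of the one in Chen & Frazier (2016).

Linear and contextual dueling bandits usually assume that winning probabilities are a fixed function of utility differences (Saha, 2021; Bengs et al., 2022). Utilities can then be estimated by regression. Our model permits no such estimation. On the other hand, it requires a margin $p-1/2$ on every pair, so neither model contains the other. Saha et al. (2021) study noisy sign feedback for convex optimization, where the learner can compare arbitrary nearby points.

The closest results concern search with *noiseless* comparisons. Jamieson & Nowak (2011) rank $N$ points with $O(d\log N)$ comparisons on average over rankings. Nanongkai et al. (2012) find an $\varepsilon$-optimal item with $O(d\log(d/\varepsilon))$ comparisons, but they show the user fictitious items. With real items only, Zhang et al. (2023) use $O(d\log^2(d/\varepsilon)\log N)$ comparisons. Cohen-Addad et al. (2025) obtain related bounds through their conic dimension. Both build on the inference technique of Kane et al. (2017).

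Repeating each comparison turns these last results into a weak regret bound of about $d\log N\log^2\min\{N,T\}/\gamma^2$. Discarding near-duplicate arms reduces $\log N$ only to order $d\log T$, which gives about $d^2\log^3T/\gamma^2$. Theorem 1 replaces this by $d\log T/\gamma^2$.

We borrow several tools.

- The gambler's ruin contest between a champion and a challenger comes from Winner Stays.
- Log-concave densities replace hard cuts in the corruption-robust contextual search of Paes Leme et al. (2022).
- Our update uses the leaky ReLU function familiar from learning halfspaces under bounded noise (Diakonikolas et al., 2019).
- The sieve in SWS-S is a reweighted version of those in Kane et al. (2017) and Zhang et al. (2023).
- The catalog in Theorem 4 is in the spirit of the three-dimensional hard example of Kane et al. (2017).

## 3 Problem Formulation

The arms form a known set $X\subset\mathbb R^d$ of size $N\ge2$. Arm $x$ has utility $u(x)=\theta\cdot x$ for an unknown $\theta$. Utilities are distinct, and an arm is *better* than another if its utility is larger.

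At each time $t$ we pull two arms $x_t,y_t\in X$ and observe a winner. If $x_t\ne y_t$, the better arm wins with conditional probability at least $p>1/2$, given the past. The probabilities are otherwise arbitrary. Pulling the same arm twice reveals nothing. We write $\gamma=2p-1$.

The *gap* of arm $x$ is $g(x)=\max_{y\in X}u(y)-u(x)$. Following the utility-based definitions in Chen & Frazier (2017), the cumulative weak and strong regrets are
$$\sum_{t=1}^T\min\{g(x_t),g(y_t)\}\qquad\text{and}\qquad\sum_{t=1}^T\frac{g(x_t)+g(y_t)}2 .$$

We scale $\theta$ so that $\max_x g(x)=1$. Without this scaling, all regret bounds are multiplied by the range of the utilities, which the algorithms need not know.

Let $\mathcal Z=\{x-y:x,y\in X\}$. For the upper bounds we project onto the span of $\mathcal Z$. We may thus assume that $\mathcal Z$ spans $\mathbb R^d$, so that $d<N$. Then
$$K=\{w\in\mathbb R^d:\ |w\cdot z|\le1\text{ for all }z\in\mathcal Z\}$$
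is a symmetric convex body containing $\theta$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 Shortlisted Winner Stays

Section 4.1 describes the scoring procedure shared by both variants. Section 4.2 defines SWS-W, Section 4.3 analyzes it, and Section 4.4 treats SWS-S.

Both variants group duels into *matches*, whose properties are as follows.

**Lemma 1.** *There is a test, called a match, that repeatedly duels two distinct arms and names a winner. Given the past, it names the better arm with probability at least $7/8$, and its expected number of duels is at most $\kappa$. Here $\kappa=O(\gamma^{-2})$ if $p$ is known, and $\kappa=O(\gamma^{-2}\log\log(16/\gamma))$ otherwise.*

### 4.1 Learning a Score

The scoring procedure maintains a continuous concave function $F$ on $K$. Let $\mu_F$ be the probability measure on $K$ with density proportional to $e^F$, and define
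$$Z(F)=\frac1{\operatorname{vol}K}\int_Ke^{F(w)}\,dw,\qquad \bar w_F=\mathbb E_{\mu_F}[w],\qquad \sigma_F(z)=\mathbb E_{\mu_F}|w\cdot z| .$$

Fix an accuracy $\varepsilon\in(0,1)$. We call a pair of arms with difference $z$ *unsettled* if
$$\sigma_F(z)>\varepsilon\qquad\text{and}\qquad|\bar w_F\cdot z|\le\sigma_F(z)/8 .$$
To *reset* means to replace $F$ by $\min\{F,0\}/2$. Let $\varphi(a)=a-|a|/2$, and let $\eta\le1/3$ be the absolute constant in Lemma 2 below.

> **Algorithm 1: Score$(\varepsilon)$**
>
> Set $F=0$ and $m=\lceil\log(2d/\varepsilon)\rceil$. Repeat until $m$ vectors have been recorded:
>
> 1. If $\max_KF>4d$, reset.
> 2. Otherwise, if some pair is unsettled, play a match on it. With $z$ equal to the winner minus the loser, replace $F(w)$ by $F(w)+\eta\,\varphi\big(w\cdot z/\sigma_F(z)\big)$.
> 3. Otherwise, record $\bar w_F$ and reset.
>
> Return a recorded vector $\hat w$ chosen uniformly at random.

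Every step preserves concavity and the value $F(0)=0$. Step 2 rewards vectors that agree with the match and penalizes the others three times as steeply. This shrinks $Z(F)$ whatever the outcome, while $F(\theta)$ increases in expectation. Resets halve the damage from earlier wrong matches.

The analysis uses three geometric facts.

**Lemma 2.** *There is an absolute constant $\eta\in(0,1/3]$ such that the following holds. Let $F$ be continuous and concave on $K$, with maximum $F^*$.*

*(a) For all $v\in K$ and $z\in\mathbb R^d$, $\ |v\cdot z|\le6\,(d+F^*-F(v))\,\sigma_F(z)$.*

*(b) $Z(F/2)\le2^de^{-F^*/2}Z(F)$.*

*(c) Step 2 multiplies $Z(F)$ by at most $e^{-\eta/4}$, whichever arm wins.*

We call $\hat w\cdot x$ the *score* of arm $x$. The *distortion* of the score is
$$\Lambda=\max_{z\in\mathcal Z}\frac{|\theta\cdot z|}{|\hat w\cdot z|+\varepsilon}.$$

**Lemma 3.** *Score$(\varepsilon)$ always stops after $O(d\log(2d/\varepsilon))$ matches. It returns a vector $\hat w\in K$ with $\mathbb E[\Lambda]=O(d)$.*

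Since $\hat w\in K$, all scores lie in an interval of length one. Split this interval into $2^j$ equal pieces. The *shortlist* $S_j$ consists of one arm from each piece that contains a score, so $|S_j|\le2^j$.

Let $a_j\in S_j$ be the arm whose piece contains the score of the best arm. By the definition of $\Lambda$,
$$g(a_j)\le2\Lambda\,2^{-j}\qquad\text{whenever }2^{-j}\ge\varepsilon. \tag{1}$$

### 4.2 Shortlisted Winner Stays with Weak Regret (SWS-W)

SWS-W keeps a *champion* and proceeds in rounds. In a *challenge* in round $s$, a challenger plays matches against the champion. Its *lead* is the number of these matches it has won minus the number it has lost.

- If the lead reaches $-1$, the champion stays.
- If the lead reaches $s+2$, the challenger becomes the champion.
- If the challenger is the champion itself, the challenge consists of a single duel of that arm against itself.

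> **Algorithm 2: SWS-W**
>
> Choose any champion and set $s_0=\lceil\log_2(2d)\rceil$. For $s=s_0,s_0+1,\dots$:
>
> 1. If $2^s<N^2$, the round is *scored*. In this case:
>    - If $s\in\{s_0,2s_0,4s_0,\dots\}$, run Score$(4^{-s})$ to obtain a new score.
>    - Let $\nu_s$ be uniform on the multiset consisting of $s-j+1$ copies of $S_j$ for each $j=0,\dots,s$.
> 2. If $2^s\ge N^2$, let $\nu_s$ be uniform on $X$.
> 3. Play $2^{s+3}$ challenges, with challengers drawn independently from $\nu_s$.

The multiset in Step 1 has at most $\sum_{j\le s}(s-j+1)2^j\le2^{s+2}$ elements. Coarse shortlists receive extra copies because missing their best arm is more costly. The score used in round $s$ always has accuracy $\varepsilon\le2^{-s}$, so (1) applies to every $j\le s$.

### 4.3 Analysis of SWS-W

An *upset* is a challenge that replaces the champion by a worse arm. The next lemma holds for any distribution $\nu_s$.

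**Lemma 4.** *Condition on the history before the first challenge of round $s$, and let $G$ be the champion's gap at that time.*

*(a) The round contains an upset with probability at most $(2/7)^s$.*

*(b) Suppose $\nu_s$ gives mass at least $\alpha$ to the arms at least as good as $a$. With probability at most $(1-6\alpha/7)^k$, the first $k$ challenges contain no upset and end with a champion worse than $a$.*

*(c) The challenges of the round have expected weak regret $O\big(\kappa\,[2^sG+s(4/7)^s]\big)$.*

We can now prove our main result.

**Theorem 1.** *For every set of $N\ge2$ arms in $\mathbb R^d$ and every $T\ge2$, the expected cumulative weak regret of SWS-W is*
$$O\big(\kappa\,d\,\log\min\{N,T\}\big).$$

*Proof.* Regret is at most $T$, so we may assume $T\ge d$. Let $G_s$ be the champion's gap at the end of round $s$.

We first bound $\mathbb E[G_s]$ for a scored round. Condition on the history before its first challenge, which determines $\Lambda$. We have $\nu_s(a_j)\ge(s-j+1)2^{-s-2}$. By Lemma 4(b), the probability that the round has no upset and ends with a champion worse than $a_j$ is at most
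$$\exp\!\big(-\tfrac{12}7(s-j+1)\big)\le4^{-(s-j+1)}. \tag{2}$$

Let $J$ be the largest $j\in\{1,\dots,s\}$ such that the final champion is at least as good as $a_j$, with $J=0$ if there is none. Then $G_s\le2\Lambda2^{-J}$. For $J\ge1$ this is (1), and for $J=0$ it holds because every gap is at most $2\Lambda$.

If $J=j<s$, the final champion is worse than $a_{j+1}$. Hence (2) and Lemma 4(a) bound the conditional expectation of $G_s$ by
$$\sum_{j=0}^s2\Lambda2^{-j}\,4^{-(s-j)}+(2/7)^s\le4\Lambda2^{-s}+(2/7)^s .$$
Lemma 3 now gives $\mathbb E[G_s]=O(d2^{-s})$.

By Lemma 4(c), the challenges of any round that follows a scored round have expected regret $O(\kappa d)$. The same holds for the first round, because $2^{s_0}\le4d$.

Next we count the scored rounds. Round $s$ contains at least $2^{s+3}$ duels, and scored rounds have $2^s<N^2$. Since $d\le\min\{N,T\}$, every scored round that starts by time $T$ has $s\le\bar s$, for a deterministic $\bar s=O(\log\min\{N,T\})$. The challenges considered so far therefore contribute $O(\kappa d\bar s)$.

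A call to Score in round $s\ge s_0$ plays $O(ds)$ matches. The rounds with such calls form a geometric sequence, so these calls also contribute $O(\kappa d\bar s)$.

It remains to treat rounds that follow an unscored round $s$. In round $s$, the best arm has mass $1/N\ge2^{-s/2}$ under $\nu_s$. Lemma 4(a,b) gives
$$\mathbb E[G_s]\le\exp(-2^{s/2})+(2/7)^s .$$
By Lemma 4(c), all these rounds together have expected regret
$$O\Big(\kappa\sum_{s\ge1}\big[2^s\exp(-2^{s/2})+s(4/7)^s\big]\Big)=O(\kappa).$$
Adding the three contributions proves the theorem. ∎

### 4.4 Shortlisted Winner Stays with Strong Regret (SWS-S)

Under strong regret we pay for the challenger too, so we cannot afford to play a whole shortlist. We instead sort small samples from it and draw inferences about the remaining arms.

Choose $b_1,\dots,b_d\in\mathcal Z$ to maximize $|\det(b_1,\dots,b_d)|$, and set $Q=\frac1d\sum_ib_ib_i^\top$. Then $\theta^\top Q\theta\le1$. By Cramer's rule, every $z\in\mathcal Z$ has coefficients in $[-1,1]$ in this basis, so $z^\top Q^{-1}z\le d^2$.

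For a list of arms $y_1,\dots,y_n$, define
$$A_k=\varepsilon^2Q+\sum_{i<k}(y_i-y_{i+1})(y_i-y_{i+1})^\top .$$
The list *covers* an arm $x$ if $(x-y_k)^\top A_k^{-1}(x-y_k)\le1$ for some $k$. If the list is sorted from best to worst, the Cauchy–Schwarz inequality then gives
$$u(x)\le u(y_k)+\sqrt{\theta^\top A_k\theta}\le u(y_k)+\varepsilon+\big(u(y_1)-u(y_k)\big)=u(y_1)+\varepsilon. \tag{3}$$

Let $n$ be the least positive integer with $n+1\ge4+4d\log_2(1+nd/\varepsilon^2)$. Then $n=O(d\log(2d/\varepsilon))$.

> **Algorithm 3: Sieve$(S,\varepsilon)$**
>
> Give each arm of $S$ weight one. Repeat $r=\lceil4\log(|S|/\varepsilon)\rceil$ times:
>
> 1. Draw $n$ arms independently, with probabilities proportional to their weights.
> 2. Merge-sort them. Decide each comparison by a majority of $O(\log n)$ matches, so that the sort is wrong with probability at most $1/16$.
> 3. Declare the first arm of the list a finalist, and halve the weight of each arm that the list covers.
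>
> Run a knockout among the finalists, using majorities of matches to make each comparison wrong with probability at most $\varepsilon/r$. Return the winner.

**Lemma 5.** *Suppose $|S|\le2d/\varepsilon$ and $\varepsilon\le1/2$, and let $\ell=\log(2d/\varepsilon)$. Sieve$(S,\varepsilon)$ plays $O(d\ell^2\log^2(2d\ell))$ matches. Its output $\hat x$ satisfies $\mathbb E[g(\hat x)]\le\min_{x\in S}g(x)+3\varepsilon$.*

> **Algorithm 4: SWS-S**
>
> Let $T_0=2d$ and $T_{i+1}=T_i^2$. For $i=0,1,\dots$:
>
> - *Exploration.* Set $j=\lceil\log_2(dT_i)\rceil$. Run Score$(2^{-j})$, and then let $\hat x$ be the output of Sieve$(S_j,1/T_i)$.
> - *Exploitation.* Pull $(\hat x,\hat x)$ for $T_i$ periods.

**Theorem 2.** *For every finite set of arms in $\mathbb R^d$ and every $T\ge3$, the expected cumulative strong regret of SWS-S is*
$$O\big(\kappa\,d\,\log^2T\,\log^2(d\log T)\big).$$

*Proof.* Again we may assume $T\ge d$. By (1) and Lemmas 3 and 5, the arm exploited in epoch $i$ has expected gap $O(d2^{-j}+1/T_i)=O(1/T_i)$. Exploitation therefore costs $O(1)$ per epoch.

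Exploration in epoch $i$ has expected length $O(\kappa d\log^2T_i\,\log^2(2d\log T_i))$. An epoch $i\ge1$ starts by time $T$ only if $T_{i-1}<T$, and then $\log T_i\le2\log T$. Since $\log T_i$ doubles from one epoch to the next, summing over epochs gives the claim. ∎

## 5 Lower Bounds

In this section $p\le3/4$, and the better arm wins each duel with probability exactly $p$. The algorithm may be randomized and may know $X$, $p$ and $T$.

A *hard family with margin $\Delta$* is a set of instances on a common catalog. The catalog consists of a *base arm* $o$ and disjoint *clusters* of other arms. There is a null instance, and there is one alternative for each arm $a\ne o$. They satisfy three conditions.

1. In the null instance, $o$ is best and every other arm has gap at least $1/2$.
2. In alternative $a$, arm $a$ is best and every other arm has gap at least $\Delta$.
3. Any pair ordered differently by the null instance and alternative $a$ is either $\{a,o\}$, or consists of two non-base arms with at least one in the cluster of $a$.

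Fix an algorithm and a horizon $T$. Under the null instance, let $m_a$ be the expected number of duels between $a$ and $o$. Let $n_{\mathcal C}$ be the expected number of duels between two distinct non-base arms with at least one in cluster $\mathcal C$.

**Lemma 6.** *Suppose the algorithm has expected weak regret at most $B>0$ at time $T$ on every instance of a hard family. Then for every cluster $\mathcal C$ and every $a\in\mathcal C$,*
$$n_{\mathcal C}+m_a\ge\frac1{4\gamma^2}\log\frac{\Delta T}{12B+4m_a}.$$

Both of our catalogs follow the same pattern. The base arm is the origin. The other arms are divided into *blocks* $1,\dots,D$. Each block has its own coordinates, which vanish on all arms outside it, and one of these coordinates equals one throughout the block.

List the arms with $o$ first and the blocks in order. One further coordinate holds each arm's position in this list, counted from zero. In every instance it receives a sufficiently small negative weight, so that ties are broken in list order.

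Apart from this tie-breaking, the null instance gives utility $-1$ to every non-base arm. For an arm $a$ in block $i$, alternative $a$ gives
$$\text{utility }0\text{ to blocks before }i,\qquad \text{utility }f_a\text{ on block }i,\qquad \text{utility }-5\text{ to blocks after }i. \tag{4}$$
Here $f_a$ will be linear in the coordinates of block $i$, with $f_a(a)\in(0,1/2]$ and all other values in $[-4,0)$. The utilities have range at most $6$. After scaling each instance to have range one, Conditions 1 and 2 hold for any $\Delta\le\min_af_a(a)/8$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $d\ge7$, $p\le3/4$ and $\min\{N,T\}\ge(d/\gamma)^C$. There is a set of at most $N$ arms in $\mathbb R^d$ on which every algorithm, for some $\theta$, has expected weak regret*
$$\Omega\big(d\log\min\{N,T\}/\gamma^2\big).$$

*Proof.* Let $k=\lfloor\min\{N,T\}^{1/5}\rfloor$ and $D=\lfloor(d-1)/6\rfloor$. Each block is a single cluster, consisting of the $k^4$ arms
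$$(1,\,v,\,\|v\|^2),\qquad v\in\{1/k,2/k,\dots,1\}^4 .$$
For $C$ large, the catalog has $Dk^4+1\le N$ arms.

For the arm $a$ with parameter $v_a$, take
$$f_a(v)=\tfrac1{2k^2}-\|v-v_a\|^2 .$$
This has the properties required in (4). Only $a$ overtakes $o$, and pairs outside its block keep their order. We thus have a hard family with $\Delta=1/(16k^2)$.

Let $B$ be the largest expected weak regret at time $T$ over the family. If $B\ge k$, the claim follows for $C$ large. Otherwise, apply Lemma 6 at horizon $k^4\le T$ with regret bound $k$. Each cluster has $k^4$ arms, so it contains an arm with $m_a\le1$. Therefore
$$n_{\mathcal C}\ge\frac{\log(k/256)}{4\gamma^2}-1\qquad\text{for every cluster }\mathcal C.$$

Under the null instance, a duel between non-base arms costs at least $1/2$ and involves at most two clusters. Hence $4B\ge\sum_{\mathcal C}n_{\mathcal C}=\Omega(D\log k/\gamma^2)$. ∎

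For strong regret, a block of constant dimension can hold order $\log T$ clusters.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $d\ge5$, $p\le3/4$ and $T\ge(d/\gamma)^C$. There is a set of $O(d\log T)$ arms in $\mathbb R^d$ on which every algorithm, for some $\theta$, has expected strong regret*
$$\Omega\big(d\log^2T/\gamma^2\big).$$

*Proof.* Let $D=\lfloor(d-1)/4\rfloor$, $L=\lfloor\frac1{12}\log_4T\rfloor$ and $\zeta=4^{-3L}\ge T^{-1/4}$. Each block consists of the arms
$$(1,\tau,\tau^2,\tau^3),\qquad\tau\in\{4^{-L},\dots,4^{-1}\},$$
listed by increasing $\tau$. Every non-base arm is its own cluster. For the arm $a$ with parameter $\tau_a$, take
$$f_a(\tau)=\zeta-\tau(\tau-\tau_a)^2 .$$

At every other arm of the block, $\tau(\tau-\tau_a)^2$ lies in $[9\zeta,1]$, so $f_a$ has the properties required in (4). This cubic is increasing and at most $\tau_a^3$ for $\tau\le\tau_a/4$. It is increasing and at least $36\tau_a^3$ for $\tau\ge4\tau_a$. Alternative $a$ therefore moves $a$ to the top and preserves the order of all other arms. We have a hard family with $\Delta=T^{-1/4}/8$.

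Let $B$ be the largest expected strong regret over the family. It also bounds the weak regret. If $B\ge\sqrt T$, the claim follows for $C$ large, so suppose $B<\sqrt T$.

Under the null instance, each pull of a non-base arm costs at least $1/4$. Thus $\sum_a(n_{\{a\}}+m_a)\le4B$, and in particular $m_a\le4\sqrt T$. Summing Lemma 6 over all $DL$ non-base arms gives
$$4B\ge\frac{DL}{4\gamma^2}\log\frac{T^{1/4}}{224}=\Omega\big(d\log^2T/\gamma^2\big).\qquad∎$$

This construction also shows why we measure regret in utility. Take one block with $N-1$ arms. Under the null instance, some non-base arm $a$ goes unpulled for the first $\lfloor N/8\rfloor$ duels with probability at least $1/2$. Until $a$ is pulled, alternative $a$ produces feedback with the same distribution. Binary weak regret, which counts the duels that omit the best arm, is therefore $\Omega(N)$ even when $d=5$.

## 6 Conclusion

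We determined how much linear features reduce weak regret under the noise assumption of Winner Stays. The number of arms $N$ is replaced by $d\log\min\{N,T\}$, and this is optimal up to a constant factor when $p$ is known. For strong regret, the corresponding rate is $d\log^2T$, up to a factor of $\log^2(d\log T)$.

Our results concern regret only. Algorithm 1 uses exact expectations under log-concave densities, and we have not analyzed an implementation by sampling. We leave open whether the factor $\log^2(d\log T)$ in Theorem 2 can be removed, and whether the factor $\log\log(16/\gamma)$ is necessary when $p$ is unknown.

## References

Bengs, V., Saha, A., and Hüllermeier, E. Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*, 2022.

Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

Chen, B. and Frazier, P. I. Dueling bandits with dependent arms. arXiv:1605.08838, 2016.

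Chen, B. and Frazier, P. I. Dueling bandits with weak regret. *ICML*, 2017. arXiv:1706.04304.

Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R., Panigrahi, D., Pittu, M. R., Schneider, J., and Woodruff, D. P. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

Diakonikolas, I., Gouleakis, T., and Tzamos, C. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

Jamieson, K. and Nowak, R. Active ranking using pairwise comparisons. *NeurIPS*, 2011.

Kane, D. M., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. *FOCS*, 2017.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Nanongkai, D., Lall, A., Das Sarma, A., and Makino, K. Interactive regret minimization. *SIGMOD*, 2012.

Paes Leme, R., Podimata, C., and Schneider, J. Corruption-robust contextual search through density updates. *COLT*, 2022.

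Peköz, E., Ross, S. M., and Zhang, Z. Dueling bandit problems. *Probability in the Engineering and Informational Sciences*, 2022.

Saad, E. M., Carpentier, A., Kocák, T., and Verzelen, N. On weak regret analysis for dueling bandits. *NeurIPS*, 2024.

Saha, A. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.

Saha, A., Koren, T., and Mansour, Y. Dueling convex optimization. *ICML*, 2021.

Wang, P. and Ding, Y.-X. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.

Yue, Y. and Joachims, T. Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*, 2009.

Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78(5), 2012.

Zhang, G., Tatti, N., and Gionis, A. Finding favourite tuples on data streams with provably few comparisons. *KDD*, 2023. arXiv:2307.02946.

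---

# Supplementary Materials

## A Proof of Lemma 1

If $p$ is known, take the majority of an odd number $n\ge5/\gamma^2$ of duels, with $n=O(\gamma^{-2})$. By the Azuma–Hoeffding inequality, the error probability is at most $e^{-n\gamma^2/2}\le1/8$.

If $p$ is unknown, play batches of $2^j$ duels for $j=1,2,\dots$. Stop when one arm wins a batch by a margin of at least
$$h_j=\sqrt{2^{j+1}\log(8j(j+1))},$$
and name that arm. The worse arm does this in batch $j$ with probability at most $1/(8j(j+1))$. These probabilities sum to $1/8$.

We have $\gamma2^j\ge2h_j$ for all $j\ge j^*$, where $2^{j^*}=O(\gamma^{-2}\log\log(16/\gamma))$. Each such batch fails to end the match with conditional probability at most $\exp(-h_j^2/2^{j+1})\le1/16$. The expected length is therefore $O(2^{j^*})$. ∎

The same inequality shows that a majority of $k$ matches is wrong with probability at most $e^{-k/4}$. Algorithm 3 uses this fact.

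## B Proof of Lemma 2

**(a)** Let $\delta=F^*-F(v)\ge0$ and $\lambda=1/(2(d+\delta))$. The map $\Phi(w)=(1-\lambda)w+\lambda v$ sends $K$ into $K$. By concavity,
$$F(\Phi(w))\ge F(w)-\lambda\big(F(w)-F(v)\big)\ge F(w)-\lambda\delta .$$
Restricting the integral to $\Phi(K)$ and changing variables gives
$$\int_K|w\cdot z|\,e^{F(w)}dw\ge(1-\lambda)^de^{-\lambda\delta}\int_K|\Phi(w)\cdot z|\,e^{F(w)}dw .$$

The factor in front is at least $1-\lambda(d+\delta)=1/2$. Also, $|\Phi(w)\cdot z|\ge\lambda|v\cdot z|-|w\cdot z|$. Dividing by $\int_Ke^F$ yields
$$\sigma_F(z)\ge\tfrac12\big(\lambda|v\cdot z|-\sigma_F(z)\big).$$
Thus $|v\cdot z|\le3\sigma_F(z)/\lambda$, which is the claim.

**(b)** Let $v$ maximize $F$. Restrict the integral to $(v+K)/2\subseteq K$ and use concavity:
$$\int_Ke^{F(w)}dw\ge2^{-d}\int_Ke^{F((v+w)/2)}dw\ge2^{-d}e^{F^*/2}\int_Ke^{F(w)/2}dw .$$

**(c)** We use the following standard consequence of Borell's lemma (Borell, 1974). There is an absolute constant $c_0>0$ such that, if $\xi$ is a linear function of a log-concave random vector and $\mathbb E|\xi|=1$, then $\mathbb Ee^{c_0|\xi|}\le2$.

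Apply this to $\xi=w\cdot z/\sigma_F(z)$ with $w\sim\mu_F$. The pair is unsettled, so $|\mathbb E\xi|\le1/8$ for either sign of $z$. Hence $\mathbb E\varphi(\xi)\le\frac18-\frac12=-\frac38$.

Step 2 multiplies $Z(F)$ by $\mathbb Ee^{\eta\varphi(\xi)}$. We have $e^y\le1+y+y^2e^{|y|}$ and $|\varphi(\xi)|\le\frac32|\xi|$. For $\eta\le c_0/3$, it follows that
$$\mathbb Ee^{\eta\varphi(\xi)}\le1-\tfrac38\eta+\tfrac94\eta^2\,\mathbb E\big[\xi^2e^{c_0|\xi|/2}\big]\le1-\tfrac38\eta+O(\eta^2).$$
This is at most $e^{-\eta/4}$ when $\eta$ is a small enough absolute constant. ∎

## C Proof of Lemma 3

We first bound the numbers of matches and resets for every sequence of outcomes. We then bound the distortion in expectation.

### C.1 Number of Matches and Resets

Suppose the procedure has played $h$ matches and performed Step 1 a total of $q$ times. It has performed Step 3 at most $m$ times.

By Lemma 2(b), a reset multiplies $Z(F)$ by at most $2^de^{-F^*/2}$. This factor is at most $e^{-d}$ in Step 1, where $F^*>4d$. It is at most $e^d$ in Step 3, because $F^*\ge F(0)=0$. Since $Z=1$ initially, Lemma 2(c) gives
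$$\log Z(F)\le-\eta h/4-qd+md .$$

For a lower bound, let $w\in\lambda K$ with $\lambda\le1$. Each match changes $F(w)$ by at most $\frac32\eta\lambda/\varepsilon\le\lambda/\varepsilon$, and resets do not increase $|F(w)|$. So $F\ge-1$ on $K/(1+h/\varepsilon)$. Therefore
$$\log Z(F)\ge-1-d\log(1+h/\varepsilon)\ge-1-dm-d\log(1+h/d).$$

Combining the two bounds,
$$\frac\eta4\cdot\frac hd+q\le2m+1+\log\Big(1+\frac hd\Big).$$
Thus $h=O(dm)$ and $q=O(m)$ at all times. The procedure stops, and its total number of resets is at most a deterministic $P=O(m)$. Each recorded vector is the mean of a measure on $K$, so it lies in $K$.

### C.2 Distortion

Let $Y=5d-F(\theta)$. Whenever Step 2 or Step 3 begins, $F^*\le4d$. At these times $Y\ge d$, and Lemma 2(a) gives
$$|\theta\cdot z|\le6Y\sigma_F(z)\qquad\text{for all }z. \tag{5}$$

Consider a match, and put $\beta=|\theta\cdot z|/\sigma_F(z)\le6Y$. A correct outcome decreases $Y$ by $\eta\beta/2$. This is at most $Y$ because $\eta\le1/3$, so $Y$ stays nonnegative. A wrong outcome increases $Y$ by $3\eta\beta/2$. The conditional expected change is at most
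$$\eta\beta\Big(-\frac78\cdot\frac12+\frac18\cdot\frac32\Big)\le0 .$$
A reset replaces $Y$ by $5d+\frac12\max\{Y-5d,0\}\le5d+Y/2$.

Divide the run into periods, each ending with a reset. Let $Y_i^-$ be the value of $Y$ at the start of period $i$, and let $Y_i^+$ be its value just before the reset that ends the period. Set both to zero if period $i$ does not occur.

Within a period, $Y$ is a supermartingale over a bounded number of matches. Optional stopping gives $\mathbb EY_i^+\le\mathbb EY_i^-$. Moreover, $Y_1^-=5d$ and $Y_{i+1}^-\le5d+Y_i^+/2$. By induction,
$$\mathbb EY_i^+\le10d\qquad\text{for every }i.$$

If period $i$ ends in Step 3, no pair is unsettled. Then $\sigma_F(z)\le8(|\bar w_F\cdot z|+\varepsilon)$ for every $z\in\mathcal Z$. By (5), the recorded vector has distortion at most $48Y_i^+$.

Which periods end in Step 3 may depend on the errors. However, exactly $m$ of the at most $P$ periods do, and every $Y_i^+$ is nonnegative. Averaging over the recorded vectors,
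$$\mathbb E[\Lambda]\le\frac{48}m\sum_{i=1}^P\mathbb EY_i^+\le\frac{480\,dP}m=O(d).\qquad∎$$

## D Proof of Lemma 4

Let $H=s+2$, and let $W$ be the challenger's lead during a challenge. The usual gambler's ruin bounds follow by optional stopping.

- If the challenger is worse, $7^W$ is a supermartingale and $W$ has drift at most $-3/4$. The challenger succeeds with probability at most $7^{-H}$. The expected number of matches is at most $4/3$.
- If the challenger is better, $7^{-W}$ is a supermartingale and $W$ has drift at least $3/4$. The challenger succeeds with probability at least $6/7$. The expected number of matches is at most $4H/3$.

We count a champion's duel against itself as one match.

**(a)** A union bound gives $2^{s+3}7^{-s-2}\le(2/7)^s$.

**(b)** Without upsets, the champion never gets worse. On the event in question, it is therefore worse than $a$ both before and after each of the $k$ challenges. Whenever the champion is worse than $a$, the next challenge installs an arm at least as good as $a$ with conditional probability at least $6\alpha/7$. The bound follows.

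**(c)** Every duel of a challenge includes the champion, so its weak regret is at most the champion's gap. This gap is at most $G$ in any challenge with no earlier upset. We first bound the number of matches in those challenges.

Let $\rho_k$ be the $\nu_s$-mass of the arms better than the champion at the start of challenge $k$. Let $E_k$ be the event that no upset precedes challenge $k$.

For $\alpha\in(0,1]$, let $a$ be the best arm such that the arms at least as good as $a$ have mass at least $\alpha$. If $\rho_k\ge\alpha$, the champion is worse than $a$. Part (b) therefore gives
$$\mathbb E[\rho_k\mathbf 1_{E_k}]=\int_0^1\mathbb P(\rho_k\ge\alpha,\,E_k)\,d\alpha\le\int_0^1(1-6\alpha/7)^{k-1}d\alpha\le\frac7{6k}.$$

The expected number of matches in challenges with no earlier upset is thus at most
$$\sum_{k=1}^{2^{s+3}}\Big(\frac43+\frac{4H}3\cdot\frac7{6k}\Big)=O(2^s+s^2)=O(2^s).$$
Their expected regret is $O(\kappa2^sG)$.

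After the first upset, at most $2^{s+3}$ challenges remain, each with conditional expected regret at most $4H\kappa/3$. By part (a), they contribute $O(\kappa s(4/7)^s)$ in expectation. ∎

## E Proof of Lemma 5

We have $r=O(\ell)$ and $n=O(d\ell)$. The sorts use $O(rn\log^2n)$ matches, and the knockout uses $O(r\log(r/\varepsilon))$. This gives the stated count.

Fix one iteration and its sampling distribution. Let $U$ be the mass of the arms not covered by the sample when it is sorted correctly. We claim that $\mathbb E[U]\le1/4$.

Draw $n+1$ arms instead of $n$, and sort them correctly as $y_1,\dots,y_{n+1}$. By exchangeability, $\mathbb E[U]$ equals the expected fraction of positions $k$ for which $y_k$ is not covered by the list with position $k$ removed.

For such a position $k\ge2$, the first $k-1$ entries are unchanged by the removal. Hence
$$(y_k-y_{k-1})^\top A_{k-1}^{-1}(y_k-y_{k-1})>1,$$
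and the matrix determinant lemma gives $\det A_k>2\det A_{k-1}$. The determinants never decrease. On the other hand, $z^\top Q^{-1}z\le d^2$ on $\mathcal Z$, so the inequality of arithmetic and geometric means gives
$$\det A_{n+1}/\det A_1\le(1+nd/\varepsilon^2)^d .$$
There are therefore at most $1+d\log_2(1+nd/\varepsilon^2)\le(n+1)/4$ such positions. This proves the claim.

Let $a$ be the best arm in $S$. Call an iteration *successful* if its sort is correct and its list covers $a$. By (3), its finalist then has utility at least $u(a)-\varepsilon$.

Let $V_i$ be the total weight divided by the weight of $a$ after $i$ iterations, provided none was successful. Otherwise let $V_i=0$. A wrong sort at most doubles this ratio. A correct but unsuccessful sort multiplies it by $(1+U)/2$. Thus
$$\mathbb E[V_{i+1}\mid\text{past}]\le\Big(\frac2{16}+\frac58\Big)V_i=\frac34V_i .$$

We have $V_0=|S|$, and $V_r\ge1$ if no iteration succeeds. That event therefore has probability at most $|S|(3/4)^r\le\varepsilon$. The knockout returns the best finalist except with probability $\varepsilon$. Since gaps are at most one, $\mathbb E[g(\hat x)]\le g(a)+3\varepsilon$. ∎

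## F Proof of Lemma 6

Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of the first $T$ duels under the null instance and alternative $a$. A duel on a pair that they order differently has Kullback–Leibler divergence
$$\gamma\log\frac p{1-p}\le\frac{\gamma^2}{1-p}\le4\gamma^2 .$$
All other duels have divergence zero. By Condition 3 and the chain rule,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le4\gamma^2(n_{\mathcal C}+m_a).$$

Let $E$ be the event that $a$ is pulled in at least $T/2$ periods. Under the null instance, the expected number of periods that omit $o$ is at most $2B$. A period that includes $a$ either omits $o$ or is a duel between $a$ and $o$. Under alternative $a$, each period that omits $a$ costs at least $\Delta$. Markov's inequality gives
$$\mathbb P_0(E)+\mathbb P_a(E^c)\le\frac{2(2B+m_a)}T+\frac{2B}{\Delta T}\le\frac{6B+2m_a}{\Delta T}.$$

The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) states that
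$$\mathbb P_0(E)+\mathbb P_a(E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_0,\mathbb P_a)\big).$$
Combining the last three displays proves the lemma. ∎
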